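# A Sharp Approximation Threshold for the Interval Hull, with Consequences for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval hull of a regular system of $n$ linear interval equations is determined by $2^n$ linear complementarity problems with $P_*(\kappa)$-matrices. We study how well it can be enclosed in polynomial time. Suppose that the interval matrix stays regular when all radii are multiplied by a given $\lambda>1$. In $O(n^3)$ operations we compute an enclosure at most $e^{18n/(\lambda-1)}$ times as wide as the hull of the inflated system. For $\lambda=\lceil n^\alpha\rceil$, with $\alpha>0$ and $\beta\ge0$, the factor $2^{n^\beta}$ is therefore attainable if $\alpha+\beta>1$. We prove that attaining it is NP-hard if $\alpha+\beta<1$, even when all the complementarity problems have handicap zero. We also show that the componentwise distance to singularity is NP-hard to approximate within $n^{1-\epsilon}$, so the exponent in Rump's $O(n)$ estimate is optimal unless P = NP. Under the same regularity assumption, each complementarity problem has handicap at most $ne^{12n/(\lambda-1)}$ after scaling. For regular tridiagonal systems the exact hull is NP-hard, but there is a fully polynomial approximation scheme.

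*Mathematics Subject Classification.* Primary 65G40; Secondary 90C33, 90C51, 68Q17

*Keywords.* Interval hull, linear complementarity problem, $P_*(\kappa)$-matrix, distance to singularity, hardness of approximation

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $v,s$ with

$$s=Mv+q,\qquad vs=0,\qquad v,s\ge0.\tag{1}$$

Following Kojima et al. [10], $M$ is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if

$$(1+4\kappa)\sum_{v_i(Mv)_i>0}v_i(Mv)_i+\sum_{v_i(Mv)_i<0}v_i(Mv)_i\ge0\qquad\forall v\in\mathbb R^n.$$

The least such $\kappa$ is the handicap of $M$. It is zero exactly for positive semidefinite matrices, and it is finite for every P-matrix.

Interior-point methods (IPMs) solve (1) in time polynomial in the input size and $\kappa$ [10]. Kheirfam and Chitsaz [9] obtained $O((1+\kappa)^3\sqrt nL)$ iterations for a second-order corrector method in the neighborhood of Ai and Zhang [1]. Ma, Végh and Vladu [12] recently reduced the dependence on the handicap to $\sqrt{1+\kappa}$, and E.-Nagy and Végh [4] showed how to exploit diagonal scaling. One application named in [9] is the interval hull of a system of linear interval equations; see Schäfer [19]. It rests on a theorem of Rohn [15], which expresses the hull through $2^n$ LCPs. This raises two questions. How well can the hull be enclosed in polynomial time, and does a small handicap help?

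Rohn and Kreinovich [16] proved that the exact hull is NP-hard, and Kreinovich and Lakeyev [11] extended this to any fixed overestimation. The classical enclosures, starting with the bound of Bauer and Skeel [2, 20], need strong regularity; Neumaier [13] estimated the overestimation of such methods for narrow intervals. The hardness results compare the output with the hull for exactly the given radii. Since radii are tolerances, it is natural to compare instead with the hull for radii inflated by a factor $\lambda$. This measure of conservatism is standard in robust optimization [3].

The least inflation that produces a singular matrix is the componentwise distance to singularity. Poljak and Rohn [14] proved that it is NP-hard to compute, and Rump [18] estimated it within a factor $(3+2\sqrt2)n$. For the more general real structured singular value, Toker [21] excluded sublinear approximation factors and Fu [5] excluded all factors. We know of no earlier hardness beyond constant factors for real matrices with independently varying entries.

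In this paper we determine the trade-off between the inflation $\lambda$ and the overestimation factor $\gamma$. For systems that stay regular under the inflation, the threshold lies at $\lambda\log\gamma=n^{1\pm o(1)}$, in the sense of Corollary 4.4. The lower bound holds with handicap zero. The same margin governs a single LCP: IPMs solve it in polynomial time when $\lambda-1=\Omega(n/\log n)$, whereas for $\lambda=\lceil n^{1-\epsilon}\rceil$ it is as hard as a general P-matrix LCP.

We also treat band matrices. With four diagonals, no factor $2^{\mathrm{poly}(n)}$ is attainable without inflation unless P = NP. With six diagonals, the distance to singularity is NP-hard to approximate within $n^{1-\epsilon}$. For regular tridiagonal systems we prove NP-hardness with handicap zero and give an approximation scheme. The tridiagonal case is listed as open in [7]. We recall, but could not confirm, an informal 2026 announcement of its NP-hardness, and claim no priority for that bare statement.

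Our upper bounds use Rump's theorem on cycle products. Its combination with maximum-product path weights appears in the IPM analysis of [12].

Section 2 introduces the hull and its LCPs. Section 3 gives the enclosure algorithm and the handicap bound. Section 4 proves the lower bounds, section 5 treats band matrices, and section 6 concludes.

Absolute values, inequalities, maxima, minima and products of vectors are taken entrywise, and the first four also for matrices. We write $e$ for the all-one vector, $T_y$ for the diagonal matrix with diagonal $y$, $\rho$ for the spectral radius, and wid for the width of an interval. Input data and fixed exponents are rational.

## 2. The Interval Hull and Its Complementarity Problems

An interval system is given by midpoints $A_c\in\mathbb Q^{n\times n}$, $b_c\in\mathbb Q^n$ and radii $\Delta\ge0$, $\delta\ge0$. For $\lambda\ge1$ put

$$\mathbf A_\lambda=\{A:|A-A_c|\le\lambda\Delta\},\qquad \mathbf b_\lambda=\{b:|b-b_c|\le\lambda\delta\}.$$

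The set $\mathbf A_\lambda$ is *regular* if all its members are nonsingular. In that case

$$H_i(\lambda)=\{(A^{-1}b)_i:A\in\mathbf A_\lambda,\ b\in\mathbf b_\lambda\}$$

is a compact interval. The product of the intervals $H_i(1)$ is the *interval hull*. By Cramer's rule, $(A^{-1}b)_i$ is monotone in each single entry. Hence its extreme values are attained with all entries at endpoints.

**Definition 2.1.** Let $\mathbf A_\lambda$ be regular. A *$(\lambda,\gamma)$-enclosure* consists of intervals $J_1,\dots,J_n$ with

$$H_i(1)\subseteq J_i,\qquad \operatorname{wid}J_i\le\gamma\operatorname{wid}H_i(\lambda)\qquad(i=1,\dots,n).$$

We use the notation

$$R=A_c^{-1},\qquad x^c=Rb_c,\qquad G=|R|\Delta,\qquad X=\Delta|R|,\qquad f=\Delta|x^c|+\delta.$$

Note that $\rho(G)=\rho(X)$. The system is *strongly regular* if $\rho(G)<1$. The Bauer–Skeel bound [2, 20] then says that the hull lies in $[x^c-u,x^c+u]$, where

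$$u=|R|(I-X)^{-1}f.\tag{2}$$

Rohn [15] proved that if $\mathbf A_1$ is regular, then for each $y\in\{\pm1\}^n$ the equation

$$A_cx-T_y\Delta|x|=b_c+T_y\delta\tag{3}$$

has a unique solution, and the hull is the smallest box containing these solutions. The substitution $x=s-v$, $|x|=s+v$ turns (3) into an LCP with the P-matrix

$$M_y=(I-N_y)^{-1}(I+N_y),\qquad N_y=RT_y\Delta.$$

We say that the system has *handicap zero* if every $M_y$ is positive semidefinite.

If $M=(I-N)^{-1}(I+N)$, $s=Mv$ and $z=s+v$, then $s-v=Nz$. Therefore

$$4v_js_j=z_j^2-(Nz)_j^2,\tag{4}$$

and $\|N\|_2\le1$ implies that $M$ is positive semidefinite. Scaling the unknowns by a positive diagonal matrix $D$ replaces $N_y$, $M_y$ and $G$ by their conjugates under $D$. It preserves regularity and the zero pattern, and maps $(\lambda,\gamma)$-enclosures to $(\lambda,\gamma)$-enclosures.

**Lemma 2.2.** *A strongly regular system can be scaled in polynomial time to have handicap zero.*

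*Proof.* The vectors $a=(I-G)^{-1}e$ and $b=(I-G^T)^{-1}e$ are positive and satisfy $Ga=a-e$ and $G^Tb=b-e$. Let $D=\operatorname{diag}\sqrt{a/b}$, $G'=D^{-1}GD$ and $z=\sqrt{ab}$. Then $G'z\le\theta z$ and $G'^Tz\le\theta z$, where $\theta=1-1/\max_j\max(a_j,b_j)$. Hence $\|G'\|_2\le\theta<1$. A rational approximation of $D$ with polynomially many bits keeps this norm below one. Finally, $|D^{-1}N_yD|\le D^{-1}GD$ for every $y$. □

Call a matrix $N$ *$\lambda$-regular* if $I-DN$ is nonsingular for all diagonal $D$ with $|D|\le\lambda I$. If $\mathbf A_\lambda$ is regular, then each $N_y$ is $\lambda$-regular, because

$$\det(I-DN_y)=\det(I-N_yD)=\det R\cdot\det(A_c-T_y\Delta D).$$

Let $\zeta(N)$ be the maximum of $|N_{j_1j_2}N_{j_2j_3}\cdots N_{j_lj_1}|^{1/l}$ over all cycles of distinct indices, loops included. Every closed walk of length $l$ then has product at most $\zeta(N)^l$ in absolute value.

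Rump [17, 18] proved that the largest modulus of a real eigenvalue of the matrices $T_yN$, $y\in\{\pm1\}^n$, is at least $\zeta(N)/(3+2\sqrt2)$; see [12, Theorem 2.10] for this formulation. A real eigenvalue $\theta\ne0$ makes $I-\theta^{-1}T_yN$ singular. We thus have the following statement.

**Lemma 2.3 (Rump).** *If $N$ is $\lambda$-regular, then $\zeta(N)<6/\lambda$.*

## 3. An Enclosure Algorithm

The bound (2) sums over all walks in $X$, and this sum may diverge when $\rho(X)\ge1$. Our algorithm keeps only the heaviest walk.

> **Enclosure Algorithm**
>
> **Input:** an interval system and a rational $\lambda>1$ such that $\mathbf A_\lambda$ is regular.
>
> **begin**
> 1. Compute $R,x^c,X,f$. Set $\nu:=18/\lambda$ and $\pi:=f$.
> 2. Repeat $n-1$ times: for all $j$, set $\pi_j:=\max\{f_j,\ \nu^{-1}\max_kX_{jk}\pi_k\}$.
> 3. Set $h_i:=\nu^{-1}\max_j|R_{ij}|\pi_j$ for all $i$, and $\Gamma:=\big(1+\frac{18}{\lambda-1}\big)^n-1$.
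> 4. Return $[x^c-\Gamma h,\ x^c+\Gamma h]$.
>
> **end**

Figure 1: The algorithm

The analysis needs three lemmas.

**Lemma 3.1.** *Let $B\ge0$ be $n\times m$ and let $S$ be $m\times n$. If $I-FS$ is nonsingular whenever $|F|\le\lambda B$, then $\zeta(B|S|)<6/\lambda$.*

*Proof.* Take a cycle attaining $\zeta(B|S|)$. Choose $F$ with $|F|=B$ so that, for each arc $(j,k)$ of the cycle, the signs in row $j$ of $F$ match those in column $k$ of $S$. Then $FS$ agrees with $B|S|$ on the cycle and is $\lambda$-regular. Apply Lemma 2.3. □

Since $I-FR=(A_c-F)R$, the lemma gives $\zeta(X)<6/\lambda<\nu$. Step 2 therefore computes

$$\pi_j=\max\big\{\nu^{-l}X_{j_0j_1}\cdots X_{j_{l-1}j_l}f_{j_l}:\ l\ge0,\ j_0=j\big\},\tag{5}$$

because deleting a cycle from a walk does not decrease its value. In particular,

$$f\le\pi,\qquad X_{jk}\pi_k\le\nu\pi_j,\qquad |R_{ij}|\pi_j\le\nu h_i.\tag{6}$$

The next lemma replaces the Neumann series. It does not require $\rho(|N|)<1$.

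**Lemma 3.2.** *Let $N$ be $\lambda$-regular with $\lambda>1$. Let $\nu>0$ and $\pi\ge0$ satisfy $|N_{jk}|\pi_k\le\nu\pi_j$ for all $j,k$. If $|w-Nw|\le\pi$, then $|w|\le\pi\xi$ for a vector $\xi\ge0$ with*

$$\nu\,e^T\xi=\Big(1+\frac{\nu\lambda}{\lambda-1}\Big)^n-1.$$

*Proof.* We define the entries of $\xi$ one at a time. Let $U$ be the set of indices not yet treated, and let $\tau=\sum_{k\notin U}\xi_k$. Let $w'$ agree with $w$ on $U$ and vanish elsewhere.

There is $j\in U$ with $|(Nw')_j|\le|w_j|/\lambda$. Otherwise $w'\ne0$, and setting $D_{jj}=w_j/(Nw')_j$ on $U$ and $D_{jj}=0$ elsewhere gives $w'=DNw'$ with $|D|\le\lambda I$, a contradiction. For this $j$,

$$\Big(1-\frac1\lambda\Big)|w_j|\le\pi_j+\sum_{k\notin U}|N_{jk}|\pi_k\xi_k\le\pi_j(1+\nu\tau).$$

Put $\xi_j=\frac{\lambda}{\lambda-1}(1+\nu\tau)$ and remove $j$ from $U$. This multiplies $1+\nu\tau$ by $1+\nu\lambda/(\lambda-1)$. The claim follows after $n$ steps. □

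We now show that the inflated system attains the value of the heaviest walk, in both directions.

**Lemma 3.3.** *If $\mathbf A_\lambda$ is regular, then $[x^c_i-h_i,\ x_i^c+h_i]\subseteq H_i(\lambda)$ for every $i$.*

*Proof.* Suppose that $x_i^c+t\notin H_i(\lambda)$, so $t\ne0$. We prove that $|t|>h_i$. Let $g^T$ be row $i$ of $R$ divided by $t$, and put

$$B=(\Delta\ \ \delta),\qquad S=\begin{pmatrix}R+x^cg^T\\ g^T\end{pmatrix}.$$

Let $F=(F_1\ F_2)$ satisfy $|F|\le\lambda B$, and let $w=FSw$. Writing $Sw=(x,x_0)$, we have $A_cx=w+b_cx_0$. Hence

$$(A_c-F_1)x=(b_c+F_2)x_0,\qquad x_i=(x_i^c+t)x_0.$$

The choice of $t$ forces $x_0=0$. Regularity then gives $x=0$ and $w=0$. By Lemma 3.1, the matrix

$$Y=B|S|=\Delta|R+x^cg^T|+\delta|g|^T$$

satisfies $\zeta(Y)<6/\lambda$.

Let $E=f|g|^T$. The triangle inequality gives $X\le Y+E$ and $E\le X+Y$. Define

$$V=\max\{\min(X,Y),\ E/2\}.$$

Then $X\le\min(X,Y)+E\le3V$ and $E\le2V$.

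We claim that $\zeta(V)<6/\lambda$. In a given cycle, mark the arcs on which $V>\min(X,Y)$. If no arc is marked, the cycle is dominated by $X$. Otherwise, deleting the marked arcs leaves disjoint paths, some of which may be single vertices. Close each path by the arc from its last vertex to its first, weighted by $E/2$. Since $E_{jk}=f_j|g_k|$, the total product and the total length are unchanged. Each closing weight is at most the corresponding entry of $\max(X,Y)$. Thus each new cycle is dominated entirely by $X$ or entirely by $Y$, which proves the claim.

It follows that $\zeta(\max(X,E))<\nu$. By (5), some walk satisfies

$$h_i=\nu^{-l-1}|R_{ij_0}|X_{j_0j_1}\cdots X_{j_{l-1}j_l}f_{j_l}=|t|\,\nu^{-l-1}X_{j_0j_1}\cdots X_{j_{l-1}j_l}E_{j_lj_0}<|t|.\qquad\square$$

**Theorem 3.4.** *Let $\lambda>1$ and let $\mathbf A_\lambda$ be regular. The algorithm uses $O(n^3)$ arithmetic operations on numbers of polynomial size and returns a $(\lambda,\Gamma)$-enclosure, where $\Gamma\le e^{18n/(\lambda-1)}-1$. If $\lambda\ge27n$, the returned box lies inside the hull of the inflated system.*

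*Proof.* Let $(A_c-F)x=b_c+\phi$ with $|F|\le\Delta$ and $|\phi|\le\delta$. Put $w=A_cx-b_c$ and $N=FR$. Then $x=x^c+Rw$ and

$$|w-Nw|=|Fx^c+\phi|\le f\le\pi.$$

Moreover $|N|\le X$, and $N$ is $\lambda$-regular because $I-DN=(A_c-DF)R$. Lemma 3.2 and (6) give

$$|x_i-x_i^c|\le\sum_j|R_{ij}|\pi_j\xi_j\le h_i\,\nu e^T\xi=\Gamma h_i.$$

So the output contains the hull, and Lemma 3.3 bounds its width. If $\lambda\ge27n$, then $18n/(\lambda-1)\le18/26<\ln2$, so $\Gamma<1$. The operation count is immediate, and the size bound follows from (5). □

The algorithm assumes the regularity of $\mathbf A_\lambda$ and does not verify it. When $\rho(G)<1/2$, the classical bound has a similar guarantee without knowledge of $\lambda$.

**Corollary 3.5.** *If $\rho(G)<1/2$, the Bauer–Skeel box is a $(\lambda,\ e^{36n/\lambda}-1)$-enclosure for every $\lambda>1$ for which $\mathbf A_\lambda$ is regular.*

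*Proof.* The matrix $X$ is $2$-regular. Apply Lemma 3.2 with regularity parameter $2$, $N=X$, $w=(I-X)^{-1}f$ and $\nu=18/\lambda$. By (2) and (6), $u\le((1+36/\lambda)^n-1)h$. Now use Lemma 3.3. □

Lemma 3.2 also bounds the handicap, independently of the size of the data.

**Theorem 3.6.** *Let $N$ be $\lambda$-regular for a given $\lambda>1$, and let $M=(I-N)^{-1}(I+N)$. In $O(n^3)$ operations one can find a positive diagonal $\Pi$ such that $\Pi^{-1}M\Pi$ is a $P_*(\kappa)$-matrix with*

$$\kappa=\frac n4\,e^{12n/(\lambda-1)}.$$

*Proof.* Put $\nu=6/\lambda$ and compute $\pi$ as in (5), with $|N|$ and $e$ in place of $X$ and $f$. This is possible by Lemma 2.3. After scaling by $\Pi=\operatorname{diag}\pi$, we may assume that $|N_{jk}|\le\nu$ for all $j,k$.

Let $s=Mv$ and $z=s+v$. Let $S_+$ be the sum of the positive terms $4v_js_j$, and let $-S_-$ be the sum of the negative ones. There is a diagonal $D$ with $|D|\le I$ such that

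$$|z-DNz|_j=\max\{|z_j|-|Nz|_j,\ 0\}\le\sqrt{S_+},$$

where the inequality follows from (4). Apply Lemma 3.2 to $DN$ with the weight vector $\sqrt{S_+}\,e$. It gives

$$\|Nz\|_\infty\le\nu\|z\|_1\le e^{6n/(\lambda-1)}\sqrt{S_+}.$$

By (4) again, $S_-\le\|Nz\|_2^2\le4\kappa S_+$. □

Since $P_*(\kappa)$-LCPs are solvable in time polynomial in the input size and $\kappa$ [10, 12], we obtain the following.

**Corollary 3.7.** *If $\mathbf A_\lambda$ is regular for a given $\lambda>1$, each equation (3) can be solved in time $e^{O(n/(\lambda-1))}$ times a polynomial in the input size. This is polynomial time when $\lambda-1=\Omega(n/\log n)$.*

## 4. Lower Bounds

The reductions use a block of equations that multiplies its input by an uncertain number. The range of this number hardly grows when the radii are inflated.

Fix $\lambda\ge1$. A *multiplier* with input $v$ is a square block of equations in new unknowns, one of which is the output $v'$. For every choice of coefficients in the $\lambda$-inflated intervals, the block must determine the new unknowns uniquely and give $v'=\Theta v$ with $|\Theta|\le1$. It has *strength* $\theta$ if the original intervals already allow every $\Theta\in[-\theta,\theta]$.

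**Lemma 4.1.** *Let $0<\sigma<1/\lambda$ and $r\ge1$. The equations*

$$w_0=v-v',\qquad a_jw_j=b_jw_{j-1}\quad(j=1,\dots,r),\qquad w_r=v+v',\tag{7}$$

*with $a_j,b_j\in[1-\sigma,1+\sigma]$, form a multiplier of strength $\tanh(\sigma r)$. The matrix $G$ of this block has spectral radius $\sigma r$.*

*Proof.* After inflation all $a_j,b_j$ are still positive, so $t=\prod_jb_j/a_j>0$. The unique solution has $w_0=2v/(1+t)$ and

$$\Theta=\frac{t-1}{t+1}=\tanh\Big(\frac12\ln t\Big).$$

Without inflation, $\ln t$ covers $[-2\sigma r,2\sigma r]$, because $\ln\frac{1+\sigma}{1-\sigma}\ge2\sigma$.

Only the $r$ middle rows have nonzero radii, and the radii in each sum to $2\sigma$. In the inverse of the midpoint block, the column for middle row $j$ has $w_l=-\frac12$ for $l<j$, $w_l=\frac12$ for $l\ge j$, and $v'=\frac12$. Hence every row sum of $G$ equals $\sigma r$. □

To raise the strength without losing strong regularity, we use majority amplification.

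**Lemma 4.2.** *For every integer $\lambda\ge1$ and every $\eta\in(0,1)$, there is a multiplier of strength $1-\eta$ with $O(\lambda\log^2(2/\eta))$ unknowns and $\rho(G)\le1/3$.*

*Proof.* With $r=\lambda$ and $\sigma=1/(3\lambda)$, the block (7) has strength $\tanh(1/3)>0.3$. Take the least odd $k$ with $2e^{-k/25}\le\eta$, and introduce unknowns $z_{j,l}$ for $0\le l\le j\le k$. Set $z_{k,l}=v$ if $l>k/2$, and $z_{k,l}=-v$ otherwise. For $j<k$ set

$$z_{j,l}=\frac{z_{j+1,l+1}+z_{j+1,l}}2+\Theta_{j,l}\,\frac{z_{j+1,l+1}-z_{j+1,l}}2.$$

Each half-difference is a separate unknown and is the input of its own copy of (7). The output is $z_{0,0}=\Theta v$.

After inflation all $|\Theta_{j,l}|\le1$. Each step is then a convex combination, so $|\Theta|\le1$. If all $\Theta_{j,l}=0.3$, Hoeffding's inequality gives

$$\Theta=1-2\Pr[\mathrm{Bin}(k,0.65)<k/2]\ge1-2e^{-0.045k}\ge1-\eta.$$

The choice $-0.3$ gives the opposite value, and continuity gives all values in between.

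The midpoint and radius matrices are block triangular. Their diagonal blocks are copies of (7) and exact $1\times1$ blocks. Thus $G$ is block triangular too, and $\rho(G)\le1/3$ by Lemma 4.1. □

**Theorem 4.3.** *Fix $\alpha,\beta\ge0$ with $\alpha+\beta<1$, and let $\lambda=\lceil n^\alpha\rceil$. Computing a $(\lambda,2^{n^\beta})$-enclosure is NP-hard, even for systems with $\mathbf A_\lambda$ regular, $\rho(G)\le1/3$ and handicap zero.*

*Proof.* We reduce from unweighted Max-Cut [6]. Take a graph with $m$ vertices and edges in total and with maximum cut $c$. The order $n$ is chosen below. Put

$$K=\lceil n^\beta\rceil,\qquad p=8mK,\qquad \eta=\frac1{8m}.$$

A *stage* with input $v$ uses one multiplier from Lemma 4.2 for each vertex $i$ and each edge $ij$. It computes

$$v_i=\Theta_iv,\qquad v_{ij}=\Theta_{ij}\,\frac{v_i-v_j}2,\qquad v'=\sum_{ij}v_{ij}.$$

After inflation,

$$|v'|\le\frac12\sum_{ij}|\Theta_i-\Theta_j|\,|v|\le c|v|,$$

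since a convex function on a cube attains its maximum at a vertex. Without inflation, both values $v'=\pm(1-\eta)^2cv$ are attainable.

Connect $p$ stages in series and set the first input to $1$. The system is block triangular, $\mathbf A_\lambda$ is regular, and $\rho(G)\le1/3$. For the last output,

$$\operatorname{wid}H(1)\ge2\big((1-\eta)^2c\big)^p,\qquad \operatorname{wid}H(\lambda)\le2c^p.$$

If $W$ is its width in a $(\lambda,2^K)$-enclosure, then

$$c-\frac14\le(1-\eta)^2c\le(W/2)^{1/p}\le2^{1/(8m)}c\le c+\frac18.$$

So $W$ determines $c$ in polynomial time.

The construction has $O(\lambda Km^2\log^2m)=O(n^{\alpha+\beta}m^3)$ unknowns. Since $\alpha+\beta<1$, this is at most $n$ for a suitable $n$ polynomial in $m$. Add trivial equations to reach order $n$, and scale by Lemma 2.2. □

**Corollary 4.4.** *Fix $\alpha>0$ and $\beta\ge0$, and let $\lambda=\lceil n^\alpha\rceil$. For systems with $\mathbf A_\lambda$ regular, computing a $(\lambda,2^{n^\beta})$-enclosure takes polynomial time if $\alpha+\beta>1$, and is NP-hard if $\alpha+\beta<1$.*

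*Proof.* If $\alpha+\beta>1$, Theorem 3.4 gives $\Gamma\le2^{n^\beta}$ for all large $n$. For the remaining bounded values of $n$, compute the exact hull by enumeration. The other case is Theorem 4.3. □

By Corollary 3.5, the Bauer–Skeel bound already attains this threshold on systems with $\rho(G)<1/2$.

The same chain of equations limits what the margin $\lambda$ can do for a single LCP.

**Theorem 4.5.** *Fix $0<\alpha<1$. Every LCP with a rational P-matrix reduces in polynomial time to one equation (3), of some order $n$, such that $\mathbf A_\lambda$ is regular for $\lambda=\lceil n^\alpha\rceil$.*

*Proof.* Let the LCP have order $m$ and integer data $M,q$. Put $\sigma=1/(2\lambda)$ and consider, for $w_0,\dots,w_r\in\mathbb R^m$,

$$Mw_0+w_r=-q,\qquad w_{j-1}-w_j-\sigma(|w_{j-1}|+|w_j|)=0\quad(j=1,\dots,r).$$

This is (3) with $y=e$ and $\delta=0$. A kernel vector of a member of $\mathbf A_\lambda$ is determined by $w_0$ and satisfies $(M+D)w_0=0$ for a positive diagonal $D$. Since $M$ is a P-matrix, $\mathbf A_\lambda$ is regular.

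Let $t=\big(\frac{1+\sigma}{1-\sigma}\big)^r\ge e^{r/\lambda}$. Along the chain, positive entries are divided by $t$ and negative entries are multiplied by $t$. Thus $w_0=v-s/t$ and $w_r=v/t-s$ for complementary $v,s\ge0$, and

$$s-Mv=q+(v-Ms)/t.$$

Select one variable from each complementary pair, including all nonzero variables, and call the resulting vector $z\ge0$. Then $Cz=q+C'z/t$, where the columns of $C$ and $C'$ come from $I$ and $-M$. The matrix $C$ is nonsingular because $M$ is a P-matrix.

Hadamard's inequality gives a number $U\ge1$ of polynomial size that bounds $|\det C|$, $\|C^{-1}q\|_\infty$ and $\|C^{-1}C'\|_\infty$ for every selection. Take $r=\lambda\lceil\log_2(4U^3)\rceil$, so that $t\ge4U^3$. Then $\|z\|_\infty\le2U$ and

$$\|z-C^{-1}q\|_\infty\le2U^2/t<1/U.$$

A negative entry of $C^{-1}q$ would be at most $-1/U$. Hence $C^{-1}q\ge0$, and this basic solution solves the LCP. Finally, $m(r+1)\le n$ for a suitable polynomially large $n$, and we pad as before. □

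## 5. Band Matrices

We describe band systems by programs on $k=p+q$ registers, whose initial values are unknowns. There are three kinds of equations.

- The $p$ initial equations set registers $1,\dots,p$ to zero.
- An *instruction* for a register is a linear equation in the current register values and one new unknown, which then becomes the value of that register. The coefficient of the new unknown may be zero.
- For $j=1,\dots,q$, the $j$-th final equation involves only the final values of registers $j,\dots,k$.

**Lemma 5.1.** *A program with $T\ge1$ instructions is equivalent to a square system of order $O(kT)$ with $p$ subdiagonals and $q$ superdiagonals.*

*Proof.* Insert copy instructions so that the registers are served cyclically, for a whole number of rounds. Let $T'$ be the new number of instructions, and number the unknowns in order of creation. The initial equations are diagonal. Instruction $l$ is row $p+l$ and involves only the unknowns $l,\dots,l+k$. Final equation $j$ is row $p+T'+j$ and involves only the unknowns $T'+j,\dots,T'+k$. □

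**Theorem 5.2.** *The following tasks are NP-hard.*

*(a) Computing the exact hull of a regular tridiagonal system with handicap zero.*

*(b) For any fixed $\beta\ge0$, computing a $(1,2^{n^\beta})$-enclosure of a regular system with handicap zero, two subdiagonals and one superdiagonal.*

*(c) For fixed $\alpha,\beta\ge0$ with $\alpha+\beta<1$ and $\lambda=\lceil n^\alpha\rceil$, computing a $(\lambda,2^{n^\beta})$-enclosure when $\mathbf A_\lambda$ is regular and has three subdiagonals and two superdiagonals.*

*(d) For fixed $0\le\alpha<1$, $\lambda=\lceil n^\alpha\rceil$ and the band pattern of (c), distinguishing the case that $\mathbf A_1$ is not regular from the case that $\mathbf A_\lambda$ is regular.*

*Proof.* We use the NP-complete Subset Product problem [6, SP14]. Given positive integers $a_1,\dots,a_m,B$, it asks whether $a_S:=\prod_{j\in S}a_j$ equals $B$ for some $S$. Put $P_j=a_1\cdots a_j$ and $P=P_m$. We may assume that $B$ divides $P$ and, after squaring all data, that each $a_j$ is a square.

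*The basic program.* Start with $v=0$ and a free value $u=u_0$. For $j=1,\dots,m$ execute

$$v\leftarrow u+v,\qquad u\leftarrow u+\tfrac{a_j-1}2v,\qquad v\leftarrow a_jv-u,\qquad v\leftarrow\Theta_jv.\tag{8}$$

The first three instructions multiply $u+v$ by $a_j$ and preserve $u-v$. The fourth preserves these two numbers if $\Theta_j=1$ and exchanges them if $\Theta_j=-1$. At the end,

$$\Lambda:=\frac PB(u+v)+B(u-v)=\varphi(\Theta)\,u_0,$$

where $\varphi$ is affine in each $\Theta_j$. Its values on $\{\pm1\}^m$ are the numbers

$$\frac PB\,a_S+B\,\frac P{a_S},\qquad S\subseteq\{1,\dots,m\}.$$

These are integers in $[2P,2P^2]$, equal to $2P$ exactly when $a_S=B$. Hence $\varphi\ge2P$ on $[-1,1]^m$, and $\varphi\ge2P+1$ there for a no-instance.

Given $\varepsilon\in(0,\frac14]$, put $\eta=\varepsilon/(mP^2)$. For a vertex $\Theta$, the number $\varphi((1-\eta)\Theta)$ is the mean of $\varphi$ after flipping each sign independently with probability $\eta/2$. It is therefore at most $\varphi(\Theta)+m\eta P^2$. So for a yes-instance,

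$$\min\{\varphi(\Theta):\|\Theta\|_\infty\le1-\eta\}\le2P+\varepsilon.\tag{9}$$

*Part (a).* Use the registers $(v,u)$ with $p=q=1$. Take $\varepsilon=\frac14$, the intervals $|\Theta_j|\le1-\eta$, and the final equation $\Lambda=1$. The system is regular and $u_0=1/\varphi(\Theta)$. The maximum of $u_0$ exceeds $1/(2P+1)$ exactly for yes-instances.

*Part (b).* Use the registers $(v,o,u)$ with $p=2$, $q=1$, and begin with $o\leftarrow u$. The order $n$ depends only on $m$. Let $K=\lceil n^\beta\rceil$, $\varepsilon=2^{-K-2}$ and $|\Theta_j|\le1-\eta$. The final equation is

$$\Lambda-c\,o=b,\qquad b\in[-1,1],\tag{10}$$

with $c=2P-\varepsilon$. The system is regular and $u_0=b/(\varphi(\Theta)-c)$. The range of $u_0$ has width at least $2^{K+2}$ for a yes-instance, by (9), and at most $2$ for a no-instance. A $(1,2^K)$-enclosure separates the two cases.

*The handicap in (a) and (b).* For any $z$, the vector $x=N_yz$ solves $A_cx=T_y\Delta z$. Let $i(j)$ and $i'(j)$ index the input and output of the instruction $v\leftarrow\Theta_jv$. Then $x_{i'(j)}=\pm(1-\eta)z_{i(j)}$, and $x$ satisfies all other equations with zero right-hand side.

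Let $Q_j$ be the value of $u^2-v^2$ after round $j$ of (8). Then $Q_0=u_0^2$ and $Q_j=a_jQ_{j-1}+x_{i(j)}^2-x_{i'(j)}^2$, so

$$\frac{Q_m}P=u_0^2+\sum_j\frac{x_{i(j)}^2-x_{i'(j)}^2}{P_j}.$$

The homogeneous final equation gives $|\Lambda|\le2P|u_0|$, and the definition of $\Lambda$ gives $\Lambda^2\ge4PQ_m$. Hence $Q_m/P\le u_0^2$ and

$$\sum_j\frac{x_{i(j)}^2}{P_j}\le(1-\eta)^2\sum_j\frac{z_{i(j)}^2}{P_j}.$$

The other entries of $x$ are linear in the numbers $z_{i(j)}$, with coefficients bounded by $\max_{k,l}|R_{kl}|$. Give unknown $i(j)$ the rational weight $P_j^{-1/2}$, and give all other unknowns a sufficiently small positive weight of polynomial size. In the scaled unknowns, $\|N_y\|_2\le1$ for every $y$. By (4), the handicap is zero.

*Part (c).* Use the registers $(v,o,w,u,g)$ with $p=3$, $q=2$. In the program of (b), replace each instruction $v\leftarrow\Theta_jv$ by

$$w\leftarrow v-g;\quad a'w^{\rm new}=b'w\ \ (r\text{ times});\quad w\leftarrow w-v-g;\quad v\leftarrow g;\quad 0\cdot g^{\rm new}=w.$$

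All coefficients $a',b'$ vary independently in $[1-\sigma,1+\sigma]$. These instructions impose (7), with the current value of $g$ as $v'$, and leave a fresh unknown in $g$. The final equations are (10) and $g=0$.

Take $\sigma=1/(2\lambda)$ and $r=\lambda\lceil\log_2(2/\eta)\rceil$. The strength is then at least $1-2e^{-2\sigma r}\ge1-\eta$. After inflation we still have $|\Theta_j|\le1$, and $u_0$ determines all other unknowns. Thus $\mathbf A_\lambda$ is regular. The lower bound in (b) holds without inflation, and the upper bound holds with it. The order is $O(m\lambda(K+\log(mP)))$, which is at most $n$ for a suitable polynomially large $n$. Pad to order $n$.

*Part (d).* Use the matrix of (c) with $\varepsilon=\frac14$ and $c=2P+\frac12$. A member of $\mathbf A_\lambda$ is singular exactly when $\varphi(\Theta)=c$. For a no-instance this never happens. If $\varphi(0)\le c$, we already know that the answer is yes. Otherwise, for a yes-instance, (9) and continuity give a singular member of $\mathbf A_1$. □

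Part (d) shows that the componentwise distance to singularity is NP-hard to approximate within $n^{1-\epsilon}$. We finish by showing that (b) does not extend to three diagonals unless P = NP. The proof trims a dynamic program, in the manner of knapsack approximation schemes [8].

**Theorem 5.3.** *For a regular tridiagonal system and $0<\epsilon\le1$, a $(1,1+\epsilon)$-enclosure can be computed in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Write row $k$ as $a_kx_{k-1}+d_kx_k+c_kx_{k+1}=b_k$, with $a_1=c_n=0$. By regularity we may assume that $\det A>0$ on $\mathbf A_1$. Fix $i$ and let $W=\operatorname{wid}H_i(1)$.

Rows $1,\dots,k$ imply an equation $\ell_1x_k+\ell_2x_{k+1}=\ell_3$. Its coefficient vector arises from $(1,0,0)$ by the updates

$$\ell\mapsto(d_k\ell_1-a_k\ell_2,\ \ c_k\ell_1,\ \ b_k\ell_1-a_k\ell_3).$$

Let $\ell$ belong to rows $1,\dots,i$, and let $\ell'$ arise symmetrically from rows $n,\dots,i+1$. Then

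$$\det A=\ell_1\ell_1'-\ell_2\ell_2',\qquad x_i=\frac{\ell_3\ell_1'-\ell_2\ell_3'}{\det A}.\tag{11}$$

From each side we maintain a list of vectors generated by endpoint choices. At each row we apply all of the at most 16 choices and then trim the list. All vectors have polynomial size.

Consider the left list after row $k\le i$; the right side is symmetric. For any fixed choice of the other rows, (11) gives $x_i=\mathcal N(\ell)/\mathcal D(\ell)$ with linear forms $\mathcal N,\mathcal D$. The form $\mathcal D$ depends only on $\bar\ell=(\ell_1,\ell_2)$ and is positive on the list. So the vectors $\bar\ell$ lie in an open half-plane, and each is a combination of two extreme ones with coefficients $\xi_1,\xi_2\ge0$. If all are parallel, take $\xi_2=0$.

Group the vectors by $(\lfloor\log_2\xi_1\rfloor,\lfloor\log_2\xi_2\rfloor)$, allowing $-\infty$. There are polynomially many groups. Within a group, $\mathcal D$ varies by a factor of at most $2$, for every choice of the other rows.

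In a group of affine dimension $d\le3$, choose members $v_0,\dots,v_d$ spanning a simplex of maximum volume. Every member equals $v_0+\sum_jt_j(v_j-v_0)$ with $|t_j|\le1$. Keep one member from each occupied cell of a grid of mesh $\epsilon'=\epsilon/(48n)$ in the coordinates $t_j$. The list then has polynomial length.

Suppose that $\ell$ is replaced by $\tilde\ell$, changing $x_i$ to $\tilde x_i$. The form $\Psi=\mathcal N-\tilde x_i\mathcal D$ vanishes at $\tilde\ell$. Each $v_j$ comes from an actual choice of rows, so

$$|\Psi(v_j)|\le W\mathcal D(v_j)\le2W\mathcal D(\ell).$$

It follows that $|\Psi(\ell)|\le12\epsilon'W\mathcal D(\ell)$, that is, $|x_i-\tilde x_i|\le12\epsilon'W$.

Start from endpoint data attaining either end of $H_i(1)$, and perform these replacements first on the left and then on the right. The total change is at most $\epsilon W/4$. Hence the values (11), over all pairs from the two final lists, span a subinterval of $H_i(1)$ whose ends are within $\epsilon W/4$ of the true ends. Its width $W'$ lies in $[W/2,W]$. Extending it by $\epsilon W'/2$ on both sides gives the required interval. □

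## 6. Conclusion

For systems that stay regular under inflation by $\lceil n^\alpha\rceil$, $\alpha>0$, the line $\alpha+\beta=1$ separates polynomial-time computable enclosures with overestimation $2^{n^\beta}$ from NP-hard ones. The hard side contains systems whose LCPs are all monotone. Thus, unless P = NP, faster $P_*(\kappa)$ solvers cannot move this threshold. For a single LCP, a regularity margin bounds the scaled handicap and yields polynomial time when $\lambda-1=\Omega(n/\log n)$.

We have not optimized the constants. The exact behavior on the line $\alpha+\beta=1$ remains open, as does the least number of diagonals for which Theorem 5.2(c) and (d) hold.
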